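# Non-stochastic Budgeted Online Pricing: Optimal Ratios and Budget-Independent Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer with budget $B$ posts prices to $n$ sellers for $T$ time slots. An adversary chooses costs in $[c_{min},1]$ and values in $[v_{min},v_{max}]$, and feedback is semi-bandit. Liu et al. (2025) state an $\alpha_0$-regret bound of $O(n\frac{v_{max}}{c_{min}}\sqrt{B/c_{min}}\ln B)$, where $\alpha_0=\frac{v_{min}}{(2-c_{min})v_{max}}$. We give a policy, Cap-and-Probe (CAP), whose $\alpha$-regret is $O(nv_{min})$ for fixed $c_{min}$, for every budget and known horizon, even against adaptive sellers. Its ratio $\alpha$ exceeds $\alpha_0$ whenever $c_{min}>c_0\approx0.1586$. Below $c_0$, no policy attains $\alpha_0$ with sub-linear regret, so the earlier bound does not hold as stated. If $c_{min}\le c_0$ or $v_{max}/v_{min}\ge3.5$, the ratio of CAP is exactly optimal and its regret has the optimal order in $n$. For an unknown budget and horizon, we determine the optimal ratio against oblivious sellers for all parameters, and attain it with regret at most $nv_{min}$.

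## 1 Introduction

Posted prices are a common way to buy services from many agents under a spending limit (Badanidiyuru, Kleinberg, and Singer 2012; Singla and Krause 2013). A crowdsourcing requester, for example, announces a payment to each worker, sees who accepts, and learns the quality of the work after paying. Liu et al. (2025) introduced a non-stochastic model of such markets. Their main theorem (Theorem 3) states that their policy GAP earns an $\alpha_0$ fraction of the offline optimum, up to a loss of order $n\sqrt B\ln B$. We ask which fraction can be earned, and how small the loss can be.

**Challenges.** First, the buyer never sees a cost, and pays the posted price even when the cost is far lower. Estimation errors of the usual size would already produce a loss of order $\sqrt B$.

Second, money must be saved for cheap items that may never arrive. The savings have to be spent before the deadline, while the offline optimum may still be growing.

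### Main Contributions

Write $c=c_{min}$ and $\rho=v_{max}/v_{min}$. Let $R>1$ solve $(R-1)e^R=1/c-1$, and let $\Lambda=1+\ln(1/c)$. Define
$$\alpha_0=\frac1{\rho(2-c)},\qquad \alpha^*=\frac1{\rho R},\qquad \alpha^\circ=\frac1{\rho\Lambda}.$$
Then $\alpha^*>\alpha_0$ exactly when $c>c_0$, where $c_0\approx0.1586$ is the root of $ce^{2-c}=1$ in $(0,1)$.

1. **Budget-independent regret (Theorem 2).** For some $\epsilon=\epsilon(c)>0$, CAP has $\hat\alpha$-regret $O(nv_{min})$ at the ratio
$$\hat\alpha=\min\{\alpha^*,\ \max\{c,(1+\epsilon)\alpha_0\}\}.$$
The hidden constant depends only on $c$. For every $c>c_0$, this improves both the ratio and the regret rate stated by Liu et al.

2. **Matching lower bound (Theorem 3).** Every ratio above $\alpha^*$ forces regret $\Omega(B)$, and $\alpha^*$ itself forces regret $\Omega(n)$. Thus CAP is optimal whenever $c\le c_0$ or $\rho\ge1/(cR)$. We do not determine the optimal known-horizon ratio for the remaining parameters.

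3. **Unknown budget and horizon (Theorem 4).** Here the optimal ratio is $\alpha^\circ$ for all $c$ and $\rho$. Since $\alpha^\circ<\alpha_0$, knowledge of the horizon is necessary to reach $\alpha_0$. In particular, the bound stated for GAP fails for every $c<1$.

### Related Work

**Procurement Pricing.** Budgeted posted pricing has mostly been studied for stochastic or randomly ordered sellers (Badanidiyuru, Kleinberg, and Singer 2012; Singla and Krause 2013; Charalampopoulos et al. 2025). For general adversarial bandits with knapsacks, Immorlica et al. (2019) rule out vanishing regret and obtain a logarithmic ratio against a fixed distribution over arms. Our benchmark may choose items individually.

**Competitive Trading and Pricing.** This literature has two relevant branches.

(1) *Inputs Seen Before Acting.* The constant $R$ is the one-way trading ratio of El-Yaniv et al. (2001), and $\Lambda$ is the online knapsack ratio of Zhou, Chakrabarty, and Lukose (2008). Our lower bounds adapt their sequences of improving offers. We also borrow the principle of trading just enough to maintain a target ratio (El-Yaniv et al. 2001; Lin et al. 2019). A final phase of forced trading appears in Wang et al. (2025).

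(2) *Posted Prices with Limited Inventory.* Eren and Maglaras (2010) use logarithmically spread prices against unknown demand. Ma, Simchi-Levi, and Teo (2021) and Sun et al. (2024) show that random prices attain the optimal logarithmic ratio for a seller with an unknown horizon. Our Theorem 1 transfers this idea to a buyer with a monetary budget.

**Comparison with Existing Works.** The model is that of Liu et al. (2025). The closest method is the valuation tracking of Ma, Simchi-Levi, and Teo (2021), which needs past valuations or their distributions. CAP instead tracks a dual bound on the optimum from accept/reject decisions alone. It uses three standard tools: optimistic importance weighting (Auer et al. 2002), chaining, and exponential drift bounds (Hajek 1982). The new ingredient is a price distribution under which the estimation error stays bounded while the budget suffices for the exact ratio $\alpha^*$.

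## 2 Preliminaries

**Non-stochastic Pricing Bandits.** Fix $c\in(0,1)$. In slot $t\le T$, seller $i\le n$ holds an item with cost $c_t^i\in[c,1]$ and value $v_t^i\in[v_{min},v_{max}]$. The buyer offers prices $p_t^i\in[c,1]$ simultaneously. If $c_t^i\le p_t^i$, the buyer pays $p_t^i$ and receives $v_t^i$. The buyer may stop permanently at any time.

Let $b_t$ be the budget left before slot $t$, and let $h_t=T-t+1$. The budget must be respected on every input. Since all offers might be accepted, this requires $\sum_i p_t^i\le b_t$.

**Semi-bandit Feedback.** The buyer observes the sellers' decisions and the values of purchased items. An *oblivious* adversary fixes all items in advance. An *adaptive* adversary chooses the items of slot $t$ after seeing all earlier offers.

**Regret.** Let $\mathrm{OPT}$ be the largest total value of a set of items with total cost at most $B$. If $G(\mathcal A)$ is the expected reward of policy $\mathcal A$, its $\alpha$-regret is
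$$\mathcal R_\alpha=\alpha\,\mathbb E[\mathrm{OPT}]-G(\mathcal A).$$
The clairvoyant pricing benchmark of Liu et al. is at most $\mathrm{OPT}$. The two are equal when all costs exceed $c$, because offering $c$ then skips an item. Theorems 3 and 4 use only such costs in their hard instances, so our bounds hold for both benchmarks.

**Notation.** In proofs we set $v_{min}=1$. Put $u(y)=y/(1-y)$ and $du=dy/(1-y)^2$. The definition of $R$ gives $c<1/R$. For $a\in(c,1/R]$, integration by parts yields
$$\int_0^a\Big(\frac a{\max\{y,c\}}-1\Big)du=a\int_c^a\frac{dy}{y(1-y)}\le1,\tag{1}$$
with equality at $a=1/R$.

## 3 Fixed-Price Policies and the Offline Optimum

We first relate fixed prices to the benchmark. Adding $\lambda$ times the unused budget of an optimal set shows that, for all $\alpha,\lambda\ge0$,
$$\alpha\,\mathrm{OPT}\le\lambda B+\sum_{t,i}(\alpha v_t^i-\lambda c_t^i)^+.\tag{2}$$
Let $\mathcal F_p$ offer $p$ to every seller until $b_t<np$. Let the random price $P$ equal $1$ with probability $1/\Lambda$, and have density $1/(\Lambda p)$ on $[c,1)$.

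**Theorem 1.** *On every fixed sequence, $\mathbb E[G(\mathcal F_P)]\ge\alpha^\circ\mathrm{OPT}-nv_{min}$.*

*Proof.* Let $F(p)$ count the items of cost at most $p$. Policy $\mathcal F_p$ buys at least $\min\{F(p),B/p\}-n$ items. It therefore suffices to show
$$Q:=\min\{F(1),B\}+\int_c^1\min\{F(p),B/p\}\frac{dp}p\ge\frac{\mathrm{OPT}}\rho .$$
If $F(1)\le B$, then $Q\ge nT\ge\mathrm{OPT}/\rho$. Otherwise let $y=\inf\{p\in[c,1]:pF(p)\ge B\}$. Since $pF(p)$ is non-decreasing,
$$Q=\frac By+\int_c^y\frac{F(p)}p\,dp\ge\frac1y\Big(B+\sum_{t,i}(y-c_t^i)^+\Big).$$
Now apply (2) with $\alpha=1/\rho$ and $\lambda=1/y$. □

## 4 The Non-stochastic Pricing Bandit

A buyer who knows $T$ can do better, because leftover money can be spent at price $1$ before the deadline. CAP therefore counts each unit of remaining budget as one item. It compares this total with an estimate of (2), and posts prices only below a cap determined by that comparison. We describe the estimate, then the policy, and then bound the regret.

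### Feedback

Fix $a\in(c,1/R]$, and set
$$m=\int_c^{1/R}\frac{dp}{1-p},\qquad\kappa=\frac{1-m}{10}.$$
By (1), $m<1$.

**Price Distribution.** For a cap $\theta\in(c,a]$ and a price $p\in(c,\theta)$, define
$$\delta=1-\frac p\theta,\qquad\bar p=\frac p{1+\kappa\delta},\qquad g_\theta(p)=\frac a{2(1-p)}\Big(\frac1p+\frac1\theta\Big).$$
The quantity $\frac1\theta\int_c^\theta\frac{dp}{1-p}$ increases with $\theta$, so (1) gives $\int_c^\theta g_\theta\le(1+m)/2$. Hence the right side of (3) below has integral at most $(1+m)/2+3\kappa+2\kappa=1$. Normalizing it gives a probability density $\pi_\theta$ on $(c,\theta)$ with
$$\pi_\theta(p)\ge(1+\kappa)^2g_\theta(p)+\frac\kappa{\theta\sqrt\delta}.\tag{3}$$

**Estimate.** Suppose that, up to a stopping time, each slot has a cap determined by the past, and its $n$ prices are drawn independently from the corresponding density. Over these slots, define
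$$S(y)=\sum_{t,i}(y-c_t^i)^+,\qquad\hat S(y)=\sum_{\text{accepted offers}}\frac{1+\kappa}{\pi_\theta(p)}\,\mathbb I\{\bar p<y\}.$$
Each term of $\hat S$ uses the cap in force when that offer was made.

**Lemma 1.** *There is a random variable $\xi\ge0$ with $\mathbb E[\xi]=O\big(\kappa^{-2}\ln(\kappa^{-1}\ln(e/c))\big)$ such that*
$$\frac ayS(y)\le\frac ay\hat S(y)+\xi$$
*simultaneously for all $y\in[c,a]$ that exceed none of the caps used.*

*Proof.* Say that a price has *scale* $j\ge0$ if $2^{-j-1}<\delta\le2^{-j}$. For fixed $j$ and $y$, associate with each offer the variable
$$X=\frac a{y\pi_\theta(p)}\,\mathbb I\{c_t^i\le p<y,\ p\text{ has scale }j\}.$$
Order the offers by slot and seller. Let $X_j(y)$ be the sum of these variables. Let $M_j(y)$ be the sum of their conditional means, given the earlier offers and all items chosen so far.

The quantity $yM_j(y)/a$ sums, over offers, the length of the set of scale-$j$ prices in $[c_t^i,y)$. It is therefore non-decreasing in $y$. Also, $\sum_jM_j(y)=aS(y)/y$ whenever $y$ exceeds no cap.

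We have $X\le W_j:=2^{1-j/2}/\kappa$. For $j=0$, this follows from $\pi_\theta(p)\ge a/(2p)$. For $j\ge1$, it follows from $p\ge\theta/2$ and the last term of (3). Convexity and $1-e^{-\kappa}\ge\kappa/(1+\kappa)$ give, conditionally,
$$\mathbb E[e^{-\kappa X/W_j}]\le e^{-\lambda_j\mathbb E[X]},\qquad\lambda_j=\frac\kappa{(1+\kappa)W_j}.$$
Iterating over the offers, with $X=0$ after the stopping time, gives
$$\mathbb E\exp\big(\lambda_j[M_j(y)-(1+\kappa)X_j(y)]\big)\le1.$$

Let $\Gamma_j$ be the geometric grid of ratio $1+\kappa2^{-j-1}$ that starts at $c$ and ends at its first point above $1$. It has $O(2^j\kappa^{-1}\ln(e/c))$ points. Put
$$\xi_j=\max_{y\in\Gamma_j}\big(M_j(y)-(1+\kappa)X_j(y)\big)^+.$$
By Jensen's inequality, $\mathbb E[\xi_j]\le\lambda_j^{-1}\ln(1+|\Gamma_j|)$. Since $\lambda_j^{-1}=O(2^{-j/2}\kappa^{-2})$, the variable $\xi=2\sum_j\xi_j$ has the stated expectation.

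Finally, round $y$ up to $y'\in\Gamma_j$. Then
$$M_j(y)\le\frac{y'}yM_j(y')\le(1+\kappa)\frac{y'}yX_j(y')+2\xi_j.$$
A scale-$j$ price $p<y'$ has $\bar p<y$. So the first term on the right is at most the contribution of scale $j$ to $a\hat S(y)/y$. Summing over $j$ completes the proof. □

### The CAP Policy

CAP consists of a tracking phase and a closing phase.

**Tracking.** Let $Y$ be the number of items bought plus the remaining budget. It starts at $B$ and grows by $1-p$ with each purchase at price $p$. For $0<y\le a$, define the *deficit* and the cap by
$$D(y)=\frac{aB}{\max\{y,c\}}+\frac ay\hat S(y)-Y,\qquad\theta=\min\{y\in[c,a]:D(y)\le n\}.\tag{4}$$

**Closing.** There are two routines. Both offer a common price to all sellers in each slot, and both stop when $b_t<n$ or time runs out.

- CLEAR always offers $1$.
- PACE$(\sigma,\omega,z)$ draws its price from the sub-probability density $\omega/(1-p)$ on $[c,z]$. With the remaining probability, it offers $1$ if $b_t>\sigma nh_t$, and $c$ otherwise.

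A triple with $\sigma,\omega\in(0,1]$ and $z\in(c,1)$ is *$\gamma$-stable* if
$$c+\omega\int_c^z\frac{p-c}{1-p}\,dp+\gamma\ \le\ \sigma\ \le\ 1-\omega\int_c^z\frac{dp}{1-p}-\gamma.\tag{5}$$
This lets PACE push its spending per seller either above or below $\sigma$, whatever the costs are.

**Lemma 2.** *There are $a_1\in(\frac1{2-c},1)$, $\sigma_1\in(0,a_1)$ and $\gamma>0$, depending only on $c$, such that the following triples are $\gamma$-stable:*

- *$(\sigma_1,1,a_1)$;*
- *$(\beta,a_1,z_\beta)$ for every $\beta\in[\sigma_1,a_1]$, where $z_\beta=1-\beta(1/a_1-1)$.*

*Proof.* Put $x=1-c$, $r=1+x$ and $\ell=\ln r\le\ln2$. We first check (5) with $\gamma=0$, $a_1=1/r$ and $\sigma_1=1-\ell<a_1$.

For the first triple, the right inequality is an equality. The left one reduces to $r\ell\le x+x^2/r$. It is strict because $(1+x)\ln(1+x)<x+x^2/2$.

For the other triples, $z_\beta=1-\beta x\in(c,1)$. Let $w=1-\beta\in(0,\ell]$ and $L=-\ln(1-w)$. The strict inequalities read
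$$L<rw,\qquad\frac xr(L-w)<x-w.$$
The first follows from $L\le w/\sqrt{1-w}$ and $1-w\ge1-\ell>e^{-2\ell}$. The last of these holds on $(0,\ln2]$ by concavity of $1-\ell-e^{-2\ell}$.

For the second, $(L-w)/w^2$ is increasing and is below $7/6$ at $w=\ln2$. Since $x/r\le\min\{1/2,\ell\}$,
$$\frac xr(L-w)<\Big(\frac12+\frac\ell6\Big)\ell^2\le e^\ell-1-\ell\le x-w.$$

Lowering $\sigma_1$ slightly now makes every inequality strict. By continuity and compactness, they keep a common positive margin after $a_1$ is raised slightly. □

Set $\hat\alpha=\min\{\alpha^*,\max\{c,a_1/\rho\}\}$. This is the ratio announced in the introduction, with $1+\epsilon=(2-c)a_1$.

**Algorithm 1: Cap-and-Probe (CAP)**

Input: $B,T,n,c,\rho$.

1. Set $a=\rho\hat\alpha$, $\beta=B/(nT)$ and $t=1$.
2. Set $(\sigma_0,a_0)=(1,1)$ if $\hat\alpha\le c$, and $(\sigma_0,a_0)=(\sigma_1,a_1)$ otherwise.
3. If $\beta\ge a_0$, run CLEAR and halt.
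4. If $\sigma_0<\beta<a_0$, run PACE$(\beta,a_1,z_\beta)$ and halt.
5. While $Y<aB/c-n$ and $b_t\le\sigma_0n(h_t-1)$: offer independent prices from $\pi_\theta$, update $Y$, $\hat S$ and $\theta$, and increase $t$.
6. If $Y\ge aB/c-n$ or $\hat\alpha\le c$, run CLEAR. Otherwise run PACE$(\sigma_1,1,a_1)$.

These choices ensure $c<a\le\min\{1/R,a_0\}$.

### Regret Analysis

**Upper Bound of Regret.** Our main result is the following.

**Theorem 2.** *For all $B$ and $T$ and every adaptive adversary, CAP respects the budget and satisfies*
$$\mathcal R_{\hat\alpha}\le C\,nv_{min},$$
*where $C$ depends only on $c$. Moreover:*

1. *If $c>c_0$, then $\hat\alpha>\alpha_0$.*
2. *If $c\le c_0$ or $\rho\ge1/(cR)$, then $\hat\alpha=\alpha^*$. This covers every $c$ when $\rho\ge3.5$.*
3. *If $c\le c_0$, then $\mathcal R_{\hat\alpha}=O\big(v_{min}(n+\ln\ln(1/c))\big)$ with an absolute constant.*

The proof uses one lemma for each phase.

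**Lemma 3.** *During Step 5, the cap is well defined and non-increasing. In each slot played, it exceeds $c$ and the offers sum to at most $b_t$.*

*Proof.* We also maintain the invariant
$$\Psi:=\int_0^\theta D\,du\le b_t.$$
The function $D$ is lower semicontinuous, so the minimum in (4) exists whenever its set is non-empty. Initially $D\ge0$ and $D(a)=0$, and (1) gives $\Psi\le B$.

Consider a slot that is played. The loop condition gives $D>n$ on $(0,c]$. Hence $\theta>c$, and $D>n$ on all of $(0,\theta)$. A purchase at price $p$ adds $\psi(y)-(1-p)$ to $D(y)$, where
$$\psi(y)=\frac{(1+\kappa)a}{y\pi_\theta(p)}\,\mathbb I\{y>\bar p\}.$$
Since $g_\theta(p)\ge a/(\theta(1-p))$, we have $\psi(\theta)\le1-p$. Thus $D(\theta)$ does not increase, and the next cap exists and is at most $\theta$.

Let $U=u(\theta)-u(p)=\frac{\theta\delta}{(1-p)(1-\theta)}$. The function $1/y$ is decreasing and convex, and $u'$ is increasing. Chebyshev's integral inequality and the trapezoid bound give
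$$\int_p^\theta\frac{du}y\le\frac12\Big(\frac1p+\frac1\theta\Big)U.$$
Also,
$$\int_{\bar p}^p\frac{du}y\le\frac{\kappa\delta}{(1-p)^2}\le\frac{\kappa U}\theta\le\frac\kappa2\Big(\frac1p+\frac1\theta\Big)U.$$
Together with (3), these yield $\int_0^\theta\psi\,du\le(1-p)U$. With $\theta$ held fixed, the purchase therefore lowers $\int_0^\theta D\,du$ by at least
$$(1-p)\big(u(\theta)-U\big)=(1-p)u(p)=p.$$

Whichever offers are accepted, $D$ falls by at most $n$ pointwise, so it stays positive on $(0,\theta)$. Considering the case where all are accepted shows $\sum_ip_t^i\le\Psi\le b_t$. For the actual outcome, the integral falls by at least the amount paid. Lowering the cap then removes a region where $D$ is positive, so the invariant persists. □

**Lemma 4.** *Suppose PACE starts in slot $t_0$ with a $\gamma$-stable triple and $|b_{t_0}-\sigma nh_{t_0}|\le n$. Conditionally on the past, its expected number of purchases is at least*
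$$b_{t_0}+\omega\,\mathbb E\sum_{t\ge t_0,\,i}(z-c_t^i)^+-O(n\gamma^{-6}).$$

*Proof.* Let $\tau\le T+1$ be the first slot not played, and let $Z_t=b_t/n-\sigma h_t$. In a played slot, $Z_{t+1}-Z_t$ equals $\sigma$ minus the spending per seller, so it lies in $[-1,1]$.

Price $1$ is always accepted, and spending per seller never exceeds the price. By (5), the increment therefore has conditional mean at most $-\gamma$ if $Z_t>0$, and at least $\gamma$ otherwise.

Put $V_t=e^{\gamma|Z_t|/2}$. If $|Z_t|\ge1$, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ bounds the conditional mean of $V_{t+1}$ by $(1-\gamma^2/4)V_t$. If $|Z_t|<1$, then $V_{t+1}\le3$. Induction gives
$$\mathbb E[V_t\,\mathbb I\{\tau\ge t\}]\le12/\gamma^2.$$

If $\tau=t\le T$, then $b_t<n$, so $|Z_t|\ge\sigma h_t-1$. Markov's inequality gives $\Pr(\tau=t)=O(\gamma^{-2}e^{-\gamma\sigma h_t/2})$. Since $\sigma\ge\gamma$, it follows that $\mathbb E[h_\tau]=O(\gamma^{-6})$. If $\tau=T+1$, then $b_\tau=nZ_\tau\le2nV_\tau/\gamma$. Combining both cases, $\mathbb E[b_\tau]=O(n\gamma^{-3})$.

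The number of purchases equals $b_{t_0}-b_\tau+\sum_{\text{purchases}}(1-p)$. Each item in a played slot contributes at least $\omega(z-c_t^i)^+$ to the last sum in expectation. The $nh_\tau$ unplayed items each account for at most $1$ in the claimed bound. □

*Proof of Theorem 2.* Feasibility follows from Lemma 3 and the stopping rule of the closing routines. Write $\alpha=\hat\alpha$, so that $\alpha v_t^i\le a$ for every item. Each purchase is worth at least $1$.

In Step 3, CLEAR buys at least $\min\{B,nT\}-n\ge a_0nT-n\ge\alpha\mathrm{OPT}-n$ items.

In Step 4, we have $a\le a_1$. Inequality (2) with $\lambda=a_1$ gives
$$\alpha\mathrm{OPT}\le a_1B+a_1\sum_{t,i}(1-c_t^i)=B+a_1\sum_{t,i}(z_\beta-c_t^i).$$
Lemma 4 then bounds the regret by $O(n\gamma^{-6})$.

Otherwise $\beta\le\sigma_0$. Suppose Step 6 begins in slot $t_0$, with budget $b$, with $h$ slots left, and with cap $\theta$. Tracking has bought $Y-b$ items. We have $b\le\sigma_0nh$, by $\beta\le\sigma_0$ if $t_0=1$ and by the loop condition otherwise.

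If $Y\ge aB/c-n$, then CLEAR buys at least $b-n$ further items. The reward is at least $aB/c-2n\ge\alpha\mathrm{OPT}-2n$.

If $Y<aB/c-n$, then the loop ended because $b>\sigma_0n(h-1)$. Apply (2) with $\lambda=a/\theta\ge1$, followed by Lemma 1 and $D(\theta)\le n$:
$$\begin{aligned}\alpha\mathrm{OPT}&\le\frac a\theta\big(B+S(\theta)\big)+E\le Y+n+\xi+E,\\ \text{where }E&=\sum_{t\ge t_0,\,i}(\alpha v_t^i-c_t^i)^+.\end{aligned}\tag{6}$$
It remains to show that the closing phase earns $b+E-O(n\gamma^{-6})$ in expectation. There are two cases.

1) *$\alpha\le c$.* Here $n(h-1)<b\le nh$. CLEAR buys at least $b-n$ items, and misses at most $n$ of the remaining items. Every term of $E$ is at most $\min\{1,v_t^i-1\}$, because $c_t^i\ge\alpha$. So CLEAR earns at least $b+E-2n$.

2) *$\alpha>c$.* Every term of $E$ is at most $(a_1-c_t^i)^+$, and Lemma 4 applies.

Taking expectations gives
$$\mathcal R_\alpha=O\big(n\gamma^{-6}+\kappa^{-2}\ln(\kappa^{-1}\ln(e/c))\big).\tag{7}$$

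Claim 1 and the first part of claim 2 follow from the definition of $\hat\alpha$. The quantity $1/(cR)=\frac1R\int_0^Rse^s\,ds$ increases with $R$. For $c\ge c_0$, it is thus at most $1/(c_0(2-c_0))<3.5$, which completes claim 2.

For claim 3, $c\le c_0$ implies $R\ge2-c$, so $m\le\ln2$ and $\kappa>0.03$. The strict inequalities in the proof of Lemma 2 remain strict at $c=0$. By compactness, one $\gamma$ serves all $c\in[0,c_0]$. Now use (7). □

**Lower Bound of Regret.** One family of instances shows that both the ratio and the dependence on $n$ are necessary.

**Theorem 3.** *Let $B\ge nc$ and $\alpha\ge\alpha^*$. For every randomized policy that knows $B$ and $T$, the supremum of $\mathcal R_\alpha$ over horizons and oblivious sequences is at least*
$$v_{min}\Big[\Big(\frac\alpha{\alpha^*}-1\Big)B+c(R-1)(n-1)\Big]-\alpha v_{max}.$$

*Proof.* Let $\Delta$ be the supremum, and let $a=\rho\alpha$. Choose costs $1/R=q_0>\dots>q_K>c$, and divide time into $K+1$ blocks of $H$ slots.

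In instance $I_k$, seller 1 has cost $q_j$ throughout block $j$, for each $j\le k$. Each of these items independently has value $\rho$ with probability $\eta$, and value $1$ otherwise. All other items have cost $1$ and value $1$.

Let $N_j$ be the expected number of purchases from seller 1 in block $j$. It is the same on every $I_k$ with $k\ge j$. Whenever the buyer purchases from seller 1, the budget must also cover $n-1$ other offers of at least $c$. Considering the last such purchase on $I_K$ gives
$$\sum_jq_jN_j\le B-(n-1)c.\tag{8}$$

Put $A_k=\sum_{j\le k}(1-q_j)N_j$. The expected number of purchases on $I_k$ is at most $B+A_k$. An item's value is independent of whether it is bought, so the expected reward is at most $B+A_k+\eta\rho B/c$.

As $H\to\infty$, block $k$ contains $\lfloor B/q_k\rfloor$ items of value $\rho$ with probability tending to $1$. Given $\varepsilon>0$, choosing $\eta$ small and then $H$ large therefore gives, for every $k$,
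$$A_k\ge aB/q_k-B-\Delta-a-\varepsilon.$$

With $q_{K+1}=0$, summation by parts gives
$$\sum_jq_jN_j=\sum_kA_k\big(u(q_k)-u(q_{k+1})\big).$$
Substitute the bound on $A_k$, refine the partition of $[c,1/R]$, and let $\varepsilon\to0$. By (8),
$$\begin{aligned}B-(n-1)c&\ge\int_0^{1/R}\Big(\frac{aB}{\max\{y,c\}}-B-\Delta-a\Big)du\\&\ge B+\frac{(aR-1)B-\Delta-a}{R-1}.\end{aligned}$$
The last step uses equality in (1), the bound $(a-1/R)/\max\{y,c\}\ge aR-1$, and $u(1/R)=1/(R-1)$. Rearranging proves the claim. □

For fixed $\alpha>\alpha^*$, a fixed partition, a fixed $\eta$ and $H=\lceil2B/(c\eta)\rceil$ already give regret $\Omega(B)$. Horizons of length $O(B)$ therefore suffice. In particular, no policy has sub-linear $\alpha_0$-regret when $c<c_0$.

*Remark.* Some restriction in claim 2 of Theorem 2 is necessary. Take $n=\rho=1$, $c=0.9$ and $B=0.925T$. Let costs be independent, equal to $0.9$ with probability $3/4$ and to $1$ otherwise. Then $\mathbb E[\mathrm{OPT}]=T-O(\sqrt T)$. Every price $p$ satisfies $(1-\frac{10}{13}p)\Pr(\text{accept})\le\frac3{13}$, so every policy earns at most $(3T+10B)/13<0.95T$. Here $\alpha^*>0.96$.

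### Extension to Unknown Budget and Horizon

Now suppose that the buyer is told neither $B$ nor $T$. The process ends when time runs out or the next offers cannot be covered.

**Theorem 4.** *Against oblivious adversaries, $\mathcal F_P$ has $\alpha^\circ$-regret at most $nv_{min}$. Conversely, for every $\alpha$ and every policy that does not know $T$, even one that knows $B$, the supremum of $\mathcal R_\alpha$ is at least*
$$v_{min}(\alpha/\alpha^\circ-1)B-\alpha v_{max}.$$

*Proof.* The first claim is Theorem 1, since the distribution of $P$ depends only on $c$.

For the second, modify the instances of Theorem 3. Start from $q_0=1$, give all sellers cost $q_j$ and independent random values in block $j$, and end $I_k$ after block $k$. Let $N_j$ be the expected number of all purchases in block $j$. As the policy does not know $T$, this is again the same for all $k\ge j$.

With $A_k=\sum_{j\le k}N_j$, the same argument gives $A_k\ge aB/q_k-\Delta-a-\varepsilon$. Also,
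$$B\ge\sum_jq_jN_j=\sum_kA_k(q_k-q_{k+1}).$$
Refining the partition of $[c,1]$ and letting $\varepsilon\to0$ yields $B\ge aB\Lambda-\Delta-a$. □

GAP uses the horizon only as a stopping condition, so this lower bound applies to it. Since $\Lambda>2-c$, its worst-case $\alpha_0$-regret is $\Omega(B)$ for every $c<1$.

## 5 Numerical Comparison

The table evaluates the formulas above. Each ratio is shown as $1/(\rho\alpha)$, so smaller entries are better.

| $c$ | Stated by Liu et al.: $2-c$ | Known horizon: $R$ | CAP attains $R$ for | Unknown horizon: $\Lambda$ |
|---|---|---|---|---|
| 0.01 | 1.99 (unattainable) | 3.63 | all $\rho$ | 5.61 |
| 0.1 | 1.90 (unattainable) | 2.10 | all $\rho$ | 3.30 |
| 0.3 | 1.70 | 1.51 | $\rho\ge2.21$ | 2.20 |
| 0.5 | 1.50 | 1.28 | $\rho\ge1.57$ | 1.69 |
| 0.8 | 1.20 | 1.08 | $\rho\ge1.16$ | 1.22 |

## 6 Conclusion

The $\alpha$-regret of non-stochastic budgeted pricing need not grow with the budget. With a known horizon, the ratio $\alpha_0$ is attainable exactly when $c\ge c_0$, and CAP strictly exceeds it when $c>c_0$. If $c\le c_0$ or $\rho\ge1/(cR)$, the optimal ratio is $\alpha^*$, and the minimax regret at that ratio is $\Theta(nv_{min})$ for fixed $c$, large $n$ and $B\ge nc$. With an unknown horizon and oblivious sellers, the optimal ratio is $\alpha^\circ$. The exact known-horizon ratio for $c>c_0$ and $\rho<1/(cR)$ remains open; it lies between $\hat\alpha$ and $\alpha^*$.
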